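# Scheduling Temporary Control for the M/M/1 Queue

Claude

*Autonomous unpublished manuscript*

## Abstract

This article considers repeated temporary service rate control for the M/M/1 queue with two service rates and convex holding costs of subexponential growth. Time consists of i.i.d. exponential periods. A schedule, fixed in advance, selects the periods in which the service rate is under optimal feedback control. In the other periods a fixed stable rate is used.

We prove that, starting from stationarity, moving control periods apart never reduces the saved cost. Hence consecutive periods form the worst schedule, and a regular (Sturmian) schedule attains at least half of the long-run saving of any schedule of the same density.

Our main result is a version of Hajek's theorem for control periods. Regular schedules are exactly optimal at every density if the mean period length is large enough. If the fixed rate is the slower one, they are also optimal at all sufficiently low densities, for any mean period length. In that case there are uncountably many prices per control period at which no periodic schedule is optimal. Some restriction is necessary: for every density in $(0,1)$ we give instances with short periods in which regular schedules are not optimal.

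## 1 Introduction

The means to change the speed of a service system, such as a hired machine or a worker shared between departments, often have to be booked in advance. This leads to two layers of decisions. First one fixes when control will be available, without knowing the future congestion. Then one uses that control in response to the observed queue.

Kanavetas, Koopmans and Spieksma [7] introduced the value of a single exponential period of control for the M/M/1 queue and showed how to approximate it. In [8] they show that repeated periods lower the average cost whenever the price of a period is below this value. Their policies choose the next vacation from the last observed queue length, and are not claimed to be optimal. The present paper studies schedules that are fixed in advance. Its contributions are the following.

- Inserting an uncontrolled period anywhere in a schedule never lowers the saved cost from stationarity. This holds for all parameters and identifies the worst schedule (Theorem 3.3).
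- For all parameters, regular schedules are within a factor two of the best long-run saving at the same density (Corollary 3.4).
- Regular schedules are exactly optimal if periods are long enough. They are also optimal if the fixed rate is the slower one and control is rare enough (Theorem 5.3). For this fixed rate, some prices admit only aperiodic optimal schedules (Corollary 5.4).
- With short periods, exact optimality can fail at any density in $(0,1)$ (Theorem 6.1).

The threshold structure of permanent service rate control goes back to Crabill [3] and Lippman [10]. As in [7], we use uniformisation [10, 13] and propagate properties through Value Iteration (VI) in the manner of Koole [9].

Hajek [5] proved that regular sequences are optimal for open-loop admission to an exponential server, and introduced multimodularity for this purpose. Altman, Gaujal and Hordijk [1] extended the method to many open-loop problems. There a scheduled event takes place whatever the state, whereas here it is an option that is exercised by feedback. Theorem 6.1 shows that this difference matters. Closest to our question are van der Laan [14], who gives sufficient conditions for a regular mixture of two prescribed decision rules to be optimal, and Dance and Silander [4], who obtain Sturmian observation sequences for the scalar Kalman filter.

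The passage from an exchange inequality to regular sequences in Section 5 follows ideas from [1, 5], discrete convex analysis [12] and Aubry–Mather theory [2, 11]. Lemma 4.2 is an instance of variation diminishing [6]. The new ingredients are the two monotone ratios of Section 3 and the exchange inequality of Section 4.

### Problem description

Customers arrive according to a Poisson process with rate $\lambda$ and have exponential service times. The service rates are $0<\mu_1<\mu_2$, with cost rates $0=c_{\mu_1}<c_{\mu_2}$. We put $\delta=\mu_2-\mu_1$ and $q=c_{\mu_2}/\delta$. Without control the server works at a fixed rate $\mu\in\{\mu_1,\mu_2\}$, where $\rho=\lambda/\mu<1$. Holding $i$ customers costs $h(i)$ per time unit. Throughout, we impose the assumptions of [7].

**Assumption 1.1.** The function $h$ is non-decreasing, convex and unbounded, $h(0)=0$, and $\sum_i h(i)t^i<\infty$ for $0<t<1$.

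The fixed rate queue has stationary distribution $\pi_i=(1-\rho)\rho^i$, average cost $g$ and relative value function $H$.

Time is divided into independent $\exp(\beta)$ periods, each of which ends without warning. A *schedule* is a word $a=a_1\cdots a_n$ of zeros and ones. If $a_k=1$, the controller observes the queue during period $k$ and switches freely between $\mu_1$ and $\mu_2$. If $a_k=0$, rate $\mu$ is used, as it is after the end $\tau_n$ of the last period. With $X(t)$ the queue length and $m(t)$ the rate in use, the expected total saved cost is

$$F(a)=\pi H-\inf \mathbb E_\pi\Big[\int_0^{\tau_n}\big(h(X(t))+c_{m(t)}-g\big)\,dt+H(X(\tau_n))\Big].$$

Here $\pi H=\sum_i\pi_iH(i)$, and the infimum is over all control policies. In particular, $F(1)$ is the non-discounted value $s(\pi_\mu)$ of [7]. Clearly $F\ge0$, changing a zero into a one cannot decrease $F$, and zeros at either end of a word do not affect $F$.

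For an infinite schedule, the long-run saving per period is
$$\Gamma(a)=\limsup_{n\to\infty} F(a_1\cdots a_n)/n,$$
and the *density* is $\limsup_n (a_1+\dots+a_n)/n$. The *regular schedule* with density $p\in[0,1]$ and phase $\alpha\in[0,1)$ is
$$r^p_k=\lfloor kp+\alpha\rfloor-\lfloor (k-1)p+\alpha\rfloor .$$
Our question is: *if control can be had in a fraction $p$ of the periods, which periods should be chosen?*

Section 2 gives the optimality equations and some uniform bounds. Section 3 shows that spreading control out is beneficial. Section 4 proves the exchange inequality, and Section 5 derives the optimal schedules from it. Section 6 contains the counterexample. Two technical verifications are given in the appendices.

## 2 The discrete time model

Let $\mathcal B$ be the set of sequences that are $O(\kappa^i)$ for every $\kappa>1$. Write $\Delta f_i=f_i-f_{i-1}$ for $i\geq1$, and $\Delta f_0=0$. A *rule* is a non-decreasing map $m:\mathbb N_0\to\{\mu_1,\mu_2\}$. Its generator is $(L_mf)_i=\lambda\Delta f_{i+1}-m_i\Delta f_i$. We have $\Delta L_m=D_m\Delta$, where
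$$(D_mv)_i=\lambda v_{i+1}-(\lambda+m_i)v_i+m_{i-1}v_{i-1},\qquad i\ge1,\quad v_0=0 .$$
For $m\equiv\mu$ we write $L$ and $D$. By its Neumann series, the matrix $\beta(\beta-D_m)^{-1}$ maps $\mathcal B$ to $\mathcal B$, has strictly positive entries, and has $(1,1)$ entry at least $\beta/(\beta+\lambda+\mu_2)$.

We describe a distribution $\nu$ by its tail $G_i=\sum_{j\ge i}\nu_j$. The tail of $\pi$ is $G^\circ_i=\rho^i$. For two distributions with geometrically bounded tails and $f\in\mathcal B$,
$$(\nu-\nu')f=\sum_{i\ge1}(G_i-G'_i)\Delta f_i. \tag{2.1}$$

The function $H\in\mathcal B$ solves $LH+h+c_\mu=g$. Its increments $v^\circ=\Delta H$ satisfy
$$\zeta_i:=\Delta v^\circ_i=\frac1\mu\sum_{j\ge0}\rho^j\Delta h_{i+j}>0,\qquad i\ge1 .$$
Thus $\zeta_i$ is non-decreasing and $\rho^i\zeta_i$ is non-increasing.

Define the convex function $\varphi(t)=\max_{m\in\{\mu_1,\mu_2\}}(m-\mu)(t-q)$. Let $V^z(i)$ be the infimum in the definition of $F(z)$ for initial state $i$. Then $V^\emptyset=H$, and for a letter $b\in\{0,1\}$ the optimality equation is
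$$\beta(V^{bz}-V^z)=LV^{bz}+h+c_\mu-g-b\,\varphi(\Delta V^{bz}). \tag{2.2}$$

Uniformisation with a small time step $\varepsilon$ turns (2.2) into a discounted problem with discount factor $1/(1+\beta\varepsilon)$. Its VI operator is a contraction in the norm $\sup_i|f_i|\kappa^{-i}$ for $1<\kappa<1+\beta/\lambda$. So (2.2) has a unique solution in $\mathcal B$, and VI converges to it.

Write $v^z=\Delta V^z$. In the first period of $1z$ it is optimal to use $\mu_2$ where $v^{1z}_i>q$ and $\mu_1$ where $v^{1z}_i<q$, with ties broken arbitrarily. In terms of increments, VI for $v^{bz}$ starts at $v^z$ and repeats
$$v\mapsto\frac{\Psi_bv+\beta\varepsilon v^z}{1+\beta\varepsilon},\qquad \Psi_bv=v+\varepsilon\big(Dv+\Delta h-b\Delta\varphi(v)\big). \tag{2.3}$$
For small $\varepsilon$, the map $\Psi_b$ preserves the componentwise order.

We will repeatedly use the following elementary fact. For bounded $l_i,l_i'\ge0$ and small $\varepsilon$, the *birth–death step*
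$$f_i\mapsto f_i+\varepsilon(l_i\Delta f_{i+1}-l'_i\Delta f_i)$$
forms convex combinations of neighbouring entries and preserves monotone sequences.

Write $b\Delta\varphi(v)_i=u_i\Delta v_i$, where $u_i$ is the slope of $b\varphi$ between $v_{i-1}$ and $v_i$, or its right derivative if these coincide. Then $\mu+u_i\in[\mu_1,\mu_2]$, so $\Psi_b$ is a birth–death step plus $\varepsilon\Delta h$. If $v$ is non-decreasing, then so are $u$ and $\Psi_bv$. Hence every $v^z$ is non-decreasing.

**Lemma 2.1.** *There is a non-decreasing, unbounded $v^*\in\mathcal B$, independent of $\beta$, with $v^*_0=0$ and $Dv^*+\Delta h=\Delta\varphi(v^*)$. For $i\ge1$,*
$$v^*_i<v^\circ_i\ \text{ if }\mu=\mu_1,\qquad v^\circ_i<v^*_i\le v^\circ_i+q\ \text{ if }\mu=\mu_2 .$$
*Every $v^z$ lies between $v^\circ$ and $v^*$.*

*Proof.* Let $\underline v$ be the sequence $v^\circ$ of the queue with fixed rate $\mu_2$. Let $\overline v=v^\circ$ if $\mu=\mu_1$, and $\overline v=v^\circ+q\mathbf 1_{\{i\ge1\}}$ if $\mu=\mu_2$. Substitution gives $\underline v\le\overline v$, $\Psi_1\underline v\ge\underline v$ and $\Psi_1\overline v\le\overline v$. So $\Psi_1^n\underline v$ increases to a non-decreasing fixed point $v^*\le\overline v$.

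The sequences $w=v^\circ-v^*$ and $-Dw=\Delta\varphi(v^*)$ are both non-negative or both non-positive. The second is not identically zero, because $v^*$ increases from $0$ to $\infty$. If $w_i=0$ for some $i\ge1$, this equation forces $w_{i-1}=w_{i+1}=0$, and then $w\equiv0$, a contradiction.

Finally, for both values of $b$, the smaller of $v^\circ,v^*$ satisfies $\Psi_bv\ge v$ and the larger satisfies $\Psi_bv\le v$. Hence (2.3) preserves the interval between them. ∎

Fix $\bar\theta$ such that $\min(v^\circ_i,v^*_i)>q$ for $i\ge\bar\theta$. In control periods we may, and do, restrict attention to rules with $m_i=\mu_2$ for $i\ge\bar\theta$. A distribution is *reachable* if it arises from $\pi$ at the end of a finite schedule under such rules. Comparison with the queue that uses $\mu_1$ below $\bar\theta$ and $\mu$ elsewhere shows that reachable distributions satisfy
$$G_i\le C_0\rho^i, \tag{2.4}$$
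with $C_0$ independent of $\beta$.

Let $s^z=H-V^z$, so that $F(z)=\pi s^z$ and $\Delta s^z=v^\circ-v^z$. For words $x$ and $z$, dynamic programming gives
$$F(xz)=\max\{R+\nu s^z\}. \tag{2.5}$$
The maximum is over the rules used during $x$. Here $\nu$ is the resulting distribution at the end of $x$, and $R\le F(x)$ is the saving that these rules attain for the schedule $x$ alone.

**Lemma 2.2.** *There is a constant $C$ with $|F(xz)-F(x)-F(z)|\le C$ for all $x,z$. The limit $\gamma(p)=\lim_nF(r^p_1\cdots r^p_n)/n$ exists, does not depend on the phase, and is continuous in $p$.*

*Proof.* By (2.1), (2.4) and Lemma 2.1, $|\nu s^z-\pi s^z|$ is bounded over all $z$ and reachable $\nu$. The first claim now follows from (2.5).

Let $f_n(p)$ be the mean of $F(r_1^p\cdots r_n^p)$ over a uniform phase. It is continuous in $p$, and $|f_{n+k}-f_n-f_k|\le C$. So $f_n/n$ converges uniformly to a continuous function $\gamma$.

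For a fixed phase, the frequency of any word of length $k$ in $r^p$ equals its probability under a uniform phase. This follows from equidistribution for irrational $p$ and from periodicity for rational $p$. Cut $r^p$ into blocks of length $k$ and average over the $k$ offsets. All limit points of $F(r^p_1\cdots r^p_n)/n$ then lie within $C/k$ of $f_k(p)/k$. Let $k\to\infty$. ∎

## 3 Value iteration and the effect of spreading control

Future control changes the value function, and past control changes the distribution of the queue. We show that both changes are monotone in the state after division by the same weight,
$$e_i=1\ \text{ if }\mu=\mu_1,\qquad e_i=\rho^{-i}-1\ \text{ if }\mu=\mu_2,\qquad i\ge0 .$$
Since $\lambda\Delta e_{i+1}=\mu\Delta e_i$ for $i\geq 1$, any sequence $\xi$ with $\xi_0=0$ satisfies
$$D(e\xi)_i=\lambda e_{i+1}\Delta\xi_{i+1}-\mu e_{i-1}\Delta\xi_i. \tag{3.1}$$

Call $(\xi_i)_{i\ge1}$ *admissible* if it is non-decreasing, and in addition non-negative when $\mu=\mu_1$ and non-positive when $\mu=\mu_2$. We always set $\xi_0=0$. Admissible sequences form a closed convex cone. A birth–death step preserves this cone, provided that $l'_1=0$ when $\mu=\mu_2$.

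For a single period, the sign in the next lemma is [8, Proposition 2.2].

**Lemma 3.1.** *For every word $z$, the sequence $(v^\circ_i-v^z_i)/e_i$ is admissible.*

*Proof.* We use induction on the length of $z$ and on the steps of (2.3). It suffices to show that $\Psi_b$ preserves admissibility of $\xi=(v^\circ-v)/e$ when $v$ is non-decreasing. We have $\Delta v_i=\zeta_i-\xi_i\Delta e_i-e_{i-1}\Delta\xi_i$. By (3.1), $\Psi_b$ changes $\xi_i$ into the average of
$$\xi_i+2\varepsilon\Big(\lambda\frac{e_{i+1}}{e_i}\Delta\xi_{i+1}-(\mu+u_i)\frac{e_{i-1}}{e_i}\Delta\xi_i\Big)
\quad\text{and}\quad
\xi_i+2\varepsilon u_i\frac{\zeta_i-\xi_i\Delta e_i}{e_i}.$$
The first is a birth–death step, with $l_1'=0$ if $\mu=\mu_2$.

If $\mu=\mu_1$, the second equals $\xi_i+2\varepsilon u_i\zeta_i$, where $u$ and $\zeta$ are non-negative and non-decreasing. If $\mu=\mu_2$, it equals
$$-|\xi_i|-2\varepsilon|u_i|\,\frac{\rho^i\zeta_i+(1-\rho)|\xi_i|}{1-\rho^i},$$
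where $|\xi_i|$, $|u_i|$, $\rho^i\zeta_i$ and $1/(1-\rho^i)$ are all non-increasing. In both cases it is admissible. ∎

**Lemma 3.2.** *For every reachable distribution, the sequence $\eta_i=(\rho^i-G_i)/(\rho^ie_i)$ is admissible.*

*Proof.* For $\pi$ we have $\eta=0$. A period with rule $m$ changes $\nu$ into a geometric mixture of the distributions $\nu(I+\varepsilon L_m)^k$. So it suffices to treat one step, which adds $\varepsilon(\lambda\nu_{i-1}-m_i\nu_i)$ to $G_i$.

Suppose that $\eta$ is admissible. Then $0\le G_i\le1$ gives $|\eta_i|\le1$. Moreover, $e_i-\rho e_{i+1}$ equals $1-\rho$ if $\mu=\mu_1$ and $-(1-\rho)$ if $\mu=\mu_2$. Therefore
$$\nu_i=\rho^i\big((1-\rho)(1-|\eta_i|)+\rho e_{i+1}\Delta\eta_{i+1}\big),\qquad i\geq 1.$$
Also $\lambda\nu_{i-1}-\mu\nu_i=-\rho^iD(e\eta)_i$. Hence the step changes $\eta_i$ into the average of
$$\eta_i+2\varepsilon\Big(\rho m_i\frac{e_{i+1}}{e_i}\Delta\eta_{i+1}-\mu\frac{e_{i-1}}{e_i}\Delta\eta_i\Big)
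\quad\text{and}\quad
\eta_i+2\varepsilon(1-\rho)\frac{m_i-\mu}{e_i}(1-|\eta_i|).$$
The first is again a birth–death step. The sequence $(m_i-\mu)/e_i$ is bounded and admissible. For small $\varepsilon$, the second expression is non-decreasing both in this quantity and in $\eta_i$, and it has the required sign. So both are admissible. ∎

**Theorem 3.3.** *Let $\mu\in\{\mu_1,\mu_2\}$ and $\beta>0$. For all words $x$ and $z$,*
$$F(xz)\le F(x0z)\le F(x)+F(z).$$
*In particular, every schedule $a$ with $k$ ones satisfies $F(1^k)\le F(a)\le kF(1)$.*

*Proof.* Put $s=s^{0z}$ and $\Delta s=e\xi$. Let $\nu$ be reachable, with $\eta$ as in Lemma 3.2. Both $\xi$ and $\eta$ are admissible. By (2.1),
$$\nu s-\pi s=-\sum_{i\ge1}\rho^ie_i^2\xi_i\eta_i\le0 .$$
Together with (2.5) and $\pi s=F(z)$, this proves the upper bound.

For the lower bound, use during $x$ the rules that are optimal for $xz$, and let $\nu$ be the resulting distribution. Equation (2.2) gives $\beta(s-s^z)=Ls$. Thus $F(x0z)-F(xz)\ge\nu Ls/\beta$ by (2.5). Since $\pi Ls=0$, Equations (2.1) and (3.1) and summation by parts yield
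$$\nu Ls=-\sum_{i\ge1}\rho^ie_i\eta_i\,D(e\xi)_i=\mu\sum_{i\ge1}\rho^ie_{i-1}e_i\,\Delta\xi_i\,\Delta\eta_i\ \ge0. \tag{3.2}$$
The boundary term at infinity vanishes, because $\rho^ne_n\eta_n=O(\rho^n)$ and $(e_{n}\Delta\xi_{n})_n\in\mathcal B$. Every summand on the right is non-negative by admissibility; when $\mu=\mu_2$, the first one is zero. ∎

**Corollary 3.4.** *For all parameters and $p\in(0,1]$, every schedule $a$ of density at most $p$ satisfies*
$$\Gamma(a)\le\big(1+p(\lceil1/p\rceil-1)\big)\gamma(p)\le2\gamma(p).$$

*Proof.* Any $\lceil1/p\rceil$ consecutive letters of $r^p$ contain a one. Suppose that $a_1\cdots a_n$ has $k$ ones. Working from left to right, insert zeros before each one until its position is that of a one of $r^p$. The resulting word has length $n'\le n+k(\lceil1/p\rceil-1)$ and is dominated letter by letter by $r^p_1\cdots r^p_{n'}$. Theorem 3.3 gives $F(a_1\cdots a_n)\le F(r^p_1\cdots r^p_{n'})$, and Lemma 2.2 completes the proof. ∎

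## 4 An exchange inequality

A word is *$\ell$-sparse* if any two of its ones are separated by at least $\ell$ zeros. Every word is $0$-sparse. With all other parameters fixed, we consider two regimes.

- **(A)** $\mu\in\{\mu_1,\mu_2\}$, $\beta$ is sufficiently small, and $\ell=0$.
- **(B)** $\mu=\mu_1$, $\beta$ is arbitrary, and $\ell$ is sufficiently large.

A *left pair* $(x^-,x^+)$ is either $(x01,x10)$ for some word $x$, or $(1,0)$. A *right pair* $(z^-,z^+)$ is either $(01z,10z)$ for some word $z$, or $(0,1)$. We call $(1,0)$ and $(0,1)$ the boundary pairs. For a word $y$ such that all four words $x^\pm yz^\pm$ are $\ell$-sparse, put
$$Q=F(x^+yz^+)+F(x^-yz^-)-F(x^+yz^-)-F(x^-yz^+).$$
We will prove $Q\ge0$, which is multimodularity of $-F$ on these words. The following limits are verified in Appendix A.

**Lemma 4.1.** *The following limits hold pointwise in the state, uniformly over all words $z$ and all reachable initial distributions.*

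1. *As $\beta\downarrow0$, $v^{0z}\to v^\circ$ and $v^{1z}\to v^*$. The distribution after a period with rule $m$ tends to the stationary distribution of $L_m$.*
2. *For fixed $\beta$ and $\ell\to\infty$, $v^{y0^\ell z}\to v^y$ for every fixed word $y$. The distribution after $\ell$ uncontrolled periods tends to $\pi$.*

In each regime, a single rule $m$ is therefore optimal in all control periods of all $\ell$-sparse words. To see this, note that only the finitely many states below $\bar\theta$ need checking.

- In (A) with $\mu=\mu_1$, $v^{1z}$ tends to $v^*$ from above. Use $\mu_2$ exactly where $v_i^*\ge q$.
- In (A) with $\mu=\mu_2$, $v^{1z}$ tends to $v^*$ from below. Use $\mu_2$ exactly where $v^*_i>q$.
- In (B), $v^{10^\ell z}$ tends to $v^1$ from below. Use $\mu_2$ exactly where $v^1_i>q$.

Let $\theta\ge1$ be the first state in which $m$ uses $\mu_2$. Let $\nu^x$ and $G^x$ be the distribution and tail at the end of $x$ under this rule, and let $G^*$ be the stationary tail of $L_m$. Put $D_0=D$, $D_1=D_m$, $K_b=\beta(\beta-D_b)^{-1}$ and $K_y=K_{y_1}\cdots K_{y_{|y|}}$. With the rule fixed, (2.2) is affine, so (2.1) and (2.5) give
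$$Q=EK_yB,\qquad E=G^{x^+}-G^{x^-},\qquad B=v^{z^-}-v^{z^+}. \tag{4.1}$$
Here $E$ is a row vector and $B$ a column vector, both indexed by $i\ge1$.

Pointwise limits do not determine the signs of $E$ and $B$ on the whole state space. For this we count sign changes. Let $\mathcal S$ be the set of sequences $f$ for which there are no $i<j$ with $f_i>0>f_j$. A sequence in $\mathcal S$ with $f_1>0$ is non-negative.

**Lemma 4.2.** *Let $f\in\mathcal B$ and $b\in\{0,1\}$. If $(\beta-D_b)f\in\mathcal S$ or $f(\beta-D_b)\in\mathcal S$, then $f\in\mathcal S$.*

*Proof.* Let $T$ be $\beta-D_b$ or its transpose. It is tridiagonal with non-positive off-diagonal entries. For $\chi_i=\kappa^i$ with $1<\kappa<1+\beta/\mu_2$, we have $T\chi>0$, since rules are non-decreasing.

Suppose that $f_i>0>f_j$ with $i<j$. Let $i'$ maximise $f/\chi$ on $[1,j]$, and let $j'$ minimise $f/\chi$ on $[i',\infty)$. The minimum exists because $f/\chi\to0$. Then $f/\chi$ has a positive local maximum at $i'$ and a negative local minimum at $j'>i'$. Hence $(Tf)_{i'}>0>(Tf)_{j'}$, so $Tf\notin\mathcal S$. ∎

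**Lemma 4.3.** *Let $\mu=\mu_1$, in either regime. For the boundary pairs, $E$ and $B$ are strictly positive. For the other pairs, $EK_0^j\in\mathcal S$ and $K_0^jB\in\mathcal S$ for all $j\ge0$.*

*Proof.* For the boundary pairs, $(E(\beta-D_1))_i=(m_i-\mu)\pi_i$ and $(\beta-D_0)B=\Delta\varphi(v^1)$. Both right-hand sides are non-negative and non-zero, which proves the first claim.

The two generators commute away from the threshold. More precisely,
$$(LL_m-L_mL)f=\delta\big(\mu\,\Delta f_{\theta-1}\mathbf 1_{\{i=\theta\}}-\lambda\,\Delta f_\theta\mathbf 1_{\{i=\theta-1\}}\big). \tag{4.2}$$
Let $c_i=\delta q\mathbf 1_{\{i\ge\theta\}}$ be the service cost under $m$. Applying (2.2) twice gives
$$\begin{aligned}
(\beta-L)(\beta-L_m)V^{10z}&=(\beta-L)(h-g+c)+\beta(h-g)+\beta^2V^z,\\
(\beta-L_m)(\beta-L)V^{01z}&=(\beta-L_m)(h-g)+\beta(h-g+c)+\beta^2V^z.
\end{aligned}$$
Subtract, use (4.2) and take increments. This yields $(\beta-D_1)(\beta-D_0)B=\delta\Delta d$, where
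$$d_i=\Delta h_i\mathbf 1_{\{i\ge\theta\}}-\lambda(v^{10z}_\theta-q)\mathbf 1_{\{i=\theta-1\}}-\mu(q-v^{10z}_{\theta-1})\mathbf 1_{\{i=\theta\}} .$$
Optimality of $m$ gives $v^{10z}_{\theta-1}\le q\le v^{10z}_\theta$. As $h$ is convex, $\Delta d_i\le0$ for $i<\theta$ and $\Delta d_i\ge0$ for $i>\theta$. So $\Delta d\in\mathcal S$, whatever its sign at $\theta$.

For the distributions we have
$$\nu^{x10}(\beta-L)(\beta-L_m)=\beta^2\nu^x=\nu^{x01}(\beta-L_m)(\beta-L).$$
By (2.1) and (4.2),
$$E(\beta-D_0)(\beta-D_1)=\delta\big(\lambda\nu^{x01}_{\theta-1}\mathbf 1_{\{i=\theta\}}-\mu\nu^{x01}_\theta\mathbf 1_{\{i=\theta-1\}}\big)\in\mathcal S .$$
Repeated use of Lemma 4.2 completes the proof. ∎

**Proposition 4.4.** *In regimes (A) and (B), $Q\ge0$. If $\mu=\mu_1$, then $Q\ge\omega(|y|)$, where $\omega(|y|)>0$ depends on the words only through the length of $y$.*

*Proof.* *Regime (A), $\mu=\mu_1$.* By Lemma 4.1, uniformly over all pairs,
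$$B_1\to v^\circ_1-v^*_1>0,\qquad E_1\to\rho-G^*_1>0 .$$
For small $\beta$, Lemma 4.3 then gives $E\geq 0$ and $B\ge0$. Hence
$$Q\ge E_1B_1\Big(\frac{\beta}{\beta+\lambda+\mu_2}\Big)^{|y|}.$$

*Regime (B).* Put $w=v^\circ-v^1$ and $\tilde w=G^\circ-G^1$. These are the vectors of the boundary pairs, and are strictly positive. For the other pairs, sparseness and Lemma 4.1 give $B\to(I-K_0)w$ and $E\to\tilde w(I-K_0)$ as $\ell\to\infty$. The convergence is uniform over the words, and is dominated by Lemma 2.1 and (2.4).

As $K_0^jw\to0$ and $\tilde wK_0^j\to0$ by Lemma 4.1, telescoping gives
$$\sum_{j\ge0}\big(K_0^j(I-K_0)w\big)_1=w_1>0,\qquad \sum_{j\ge0}\big(\tilde w(I-K_0)K_0^j\big)_1=\tilde w_1>0 .$$
Choose indices $j$ and $j'$ of positive terms in the first and second sum, respectively. For large $\ell\ge j+j'$, the first entries of $K_0^jB$ and $EK_0^{j'}$ are bounded below by a positive constant, over all pairs. By Lemma 4.3, both vectors are non-negative.

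Since $x^-$ ends with a one and $z^+$ begins with a one, sparseness gives $y=0^{j'}y'0^j$. Thus $Q=(EK_0^{j'})K_{y'}(K_0^jB)$, and we conclude as before.

*Regime (A), $\mu=\mu_2$.* If $\theta=1$, then $L_m=L$ and $E=0$. Let $\theta\ge2$, so that $G^*_i>\rho^i$ for all $i\ge1$. Let $(I,J)$ have distribution proportional to $\rho^i(K_y)_{ij}$. By (4.1), $Q$ has the sign of $\mathbb E\,Z(I,J)$, where $Z(i,j)=\rho^{-i}E_iB_j$.

By (2.4) and Lemma 2.1, $Z$ is uniformly bounded. By Lemma 4.1 it converges pointwise, uniformly over all pairs, to
$$(\rho^{-i}G^*_i-1)(v^*_j-v^\circ_j)>0 .$$
Appendix B shows that the distributions of $(I,J)$ are tight, uniformly in $y$ and $\beta\le1$.

Choose a finite box that always has probability at least $1/2$, and let $2\omega_1>0$ be the minimum of the limit on it. Choose a larger box outside which the contribution to $\mathbb E|Z|$ is always at most $\omega_1/4$. For small $\beta$, we have $Z\ge\omega_1$ on the first box and $Z\ge0$ on the second. Hence $\mathbb EZ\ge\omega_1/4$. ∎

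## 5 Optimality of regular schedules

We now fix $\beta$ and $\ell$ as in one of the two regimes. Represent a word by an integer path $N=(N_0,\dots,N_n)$ with increments $a_t=N_t-N_{t-1}$, and write $F(N)=F(a)$. The $\ell$-sparse paths are those with $0\le N_t-N_s\le1$ whenever $0<t-s\le\ell+1$. They are closed under pointwise maximum $\vee$, pointwise minimum $\wedge$ and addition of integer constants.

**Lemma 5.1.** *For $\ell$-sparse paths $N$ and $N'$,*
$$F(N\vee N')+F(N\wedge N')\ge F(N)+F(N').$$
*If $\mu=\mu_1$, and $N-N'$ has strictly opposite signs at $s$ and $t$, the surplus is at least $\omega(|t-s|-2)$.*

*Proof.* Let $P\le P'$ be distinct $\ell$-sparse paths. Among the coordinates with $P_t<P'_t$, take those where $P_t$ is smallest, and raise the last of them by one. The result is still $\ell$-sparse. Indeed, a violated constraint would produce another coordinate with $P<P'$ that is either later with the same value or has a smaller value.

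So $N\wedge N'$ is joined to $N$ and to $N'$ by two chains of single raises, on disjoint sets of coordinates. The maxima of their elements form a grid. The surplus is the sum of the mixed differences of $F$ over the squares of this grid.

Raising an interior coordinate changes $01$ into $10$. Raising the first coordinate changes the first letter from $1$ to $0$, and raising the last changes the last letter from $0$ to $1$. In particular, two coordinates $s,t$ that can each be raised from the same path are not adjacent. The corresponding mixed difference is therefore a quantity $Q$ with $|y|=|t-s|-2$, and Proposition 4.4 applies. ∎

**Lemma 5.2.** *Every $\ell$-sparse word $a$ of length $n$ with $k$ ones satisfies*
$$F(a)\le(n+\ell)\,\gamma\Big(\frac k{n+\ell}\Big)+C. \tag{5.1}$$
*The function $\gamma$ is concave on $[0,1/(\ell+1)]$, and strictly concave there if $\mu=\mu_1$.*

*Proof.* Put $n'=n+\ell$ and repeat $a0^\ell$ periodically. Consider the paths of its $n'$ shifts on $\{0,\dots,M\}$, each started at $0$. Their sum at time $t$ is $kt$.

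Suppose that two of these paths have $\max_t(N_t-N'_t)=j+1\ge2$. Replace them by $N\wedge(N'+j)$ and $(N-j)\vee N'$. This preserves their sum and strictly lowers the sum of squares of all coordinates. By Lemma 5.1 it does not lower the total of $F$. After finitely many steps, any two paths differ by at most one everywhere.

Now sort the paths using $\vee$ and $\wedge$. As their sum is $kt$, they become the regular paths $\lfloor(kt+j)/n'\rfloor$, $0\le j<n'$. Divide the totals of $F$ by $M$ and let $M\to\infty$. Lemma 2.2 gives $F(a)-C\le n'\gamma(k/n')$, which is (5.1).

Let $0\le p<p'\le1/(\ell+1)$. Both $r^p$ and $r^{p'}$ are $\ell$-sparse. Apply (5.1) to two long pieces of them of equal length, joined by $0^\ell$. This gives midpoint concavity, and hence concavity by continuity.

Now let $\mu=\mu_1$ and choose an integer $M\ge2/(p'-p)$. Start with the paths of $r^p$ and $r^{p'}$ of length $n=2jM$. For $t=M,3M,\dots,(2j-1)M$ in turn, shift one path vertically so that the two agree at $t$, and replace them by their maximum and minimum.

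At each step, the difference of the paths has strictly opposite signs at $t-M$ and $t+M$, and keeps its sign after $t+M$. So the letters after $t+M$ are at most exchanged between the two words, and the total of $F$ grows by at least $\omega(2M-2)$. The total number of ones is unchanged. Apply (5.1) and concavity to the two final words and let $j\to\infty$. We obtain
$$\gamma(p)+\gamma(p')+\frac{\omega(2M-2)}{2M}\le2\gamma\Big(\frac{p+p'}2\Big).\qquad ∎$$

**Theorem 5.3.** *Fix $\lambda,\mu_1,\mu_2,\mu,c_{\mu_2}$ and $h$.*

1. *There is a $\beta_0>0$ such that, for all $\beta\le\beta_0$ and $p\in[0,1]$, every schedule $a$ of density at most $p$ satisfies $\Gamma(a)\le\Gamma(r^p)$.*
2. *If $\mu=\mu_1$, then for every $\beta>0$ there is a $p_0>0$ such that the same conclusion holds for all $p\le p_0$.*

*Proof.* The case $p=1$ is trivial, and $p=0$ follows from $F(a)\le kF(1)$. Work in regime (A) for part 1 and in regime (B) for part 2. For $0<p<1/(\ell+1)$, let $t\mapsto A+c_rt$ be a supporting line at $p$ of $\gamma$ on $[0,1/(\ell+1)]$.

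In regime (A), (5.1) gives $F(a)\le An+c_rk+C$ for every word of length $n$ with $k$ ones.

In regime (B) we must also handle words that are not $\ell$-sparse. Let $x$ end with a one, and let $z=0^t1z'$ with $t<\ell$. The first summand of (3.2) gives
$$F(x0z)-F(xz)\ge\lambda\xi_1\eta_1/\beta .$$
Since $v^{1z'}\le v^1$, we have $\xi_1\ge(K_0^{t+1}(v^\circ-v^1))_1>0$. Furthermore, the last period of $x$ starts from a distribution that is stochastically at most $\pi$, and uses $\mu_2$ from $\bar\theta$ on. So $G_1$ is at most its value after one period started in $\pi$ with threshold $\bar\theta$, which is less than $\rho$. Thus $\eta_1=1-G_1/\rho$ is bounded away from zero. Consequently, lengthening a gap of fewer than $\ell$ zeros gains at least a constant $\omega_0>0$.

Suppose that $a$ has $j$ such gaps. Insert $\ell$ zeros into each, and apply Theorem 3.3 and (5.1). This gives
$$F(a)\le An+c_rk-j(\omega_0-A\ell)+A\ell+C. \tag{5.2}$$
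If $2p\le1/(\ell+1)$, then $\gamma(2p)\le A+2c_rp=2\gamma(p)-A$. Hence $A\le2\gamma(p)\le2pF(1)$. We can therefore choose $p_0$ such that $A\ell<\omega_0$ for $p\le p_0$.

In both regimes we now have $F(a)\le An+c_rk+O(1)$ for all words. In a prefix of length $n$ of a schedule with density at most $p$, change zeros into ones until there are $pn+o(n)$ ones. This does not decrease $F$. Hence $\Gamma(a)\le A+c_rp=\gamma(p)$. ∎

When each control period has a price $c_r$, the objective is the net saving
$$\limsup_{n\to\infty}\frac{F(a_1\cdots a_n)-c_r(a_1+\dots+a_n)}n .$$

**Corollary 5.4.** *Let $\mu=\mu_1$ and $\beta>0$. There are uncountably many prices $c_r>0$ at which a regular schedule maximises the net saving over all schedules, while no eventually periodic schedule does.*

*Proof.* Work in regime (B). Take a small irrational $p\leq p_0$ with supporting line $A+c_rt$. As $\gamma$ is non-negative and strictly concave with $\gamma(0)=0$, the slope $c_r$ is positive for small $p$, and different values of $p$ give different slopes. By (5.2), the net saving is at most $A$, and $r^p$ attains $A$.

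If an eventually periodic schedule attains $A$, then (5.2) forces its periodic part to be $\ell$-sparse. By (5.1), its density $p'$ satisfies $\gamma(p')-c_rp'\ge A$. Strict concavity gives $p'=p$, which is impossible because $p'$ is rational. ∎

**Remark 5.1.** Suppose that one controller is shared by $k$ identical queues and attends one of them in each period. For $\beta\le\beta_0$, (5.1) and concavity bound the total saving per period by $k\gamma(1/k)$. So round robin is optimal among all rotas that are fixed in advance.

## 6 Short periods

When periods are short, a regular schedule of density $t$ acts like permanent control with extra speed $t\delta$. The value of such control has a convex kink in $t$ where the optimal threshold changes, and an uneven schedule can exploit this.

**Theorem 6.1.** *Let $\lambda<\mu=\mu_1<\mu_2$, $h(i)=i$ and $p\in(0,1)$. Put $\sigma=\mu+p\delta-\lambda$, and choose $c_{\mu_2}=\delta q$ with $q=(\mu+p\delta)/(\mu\sigma)$. For all sufficiently large $\beta$, some schedule $a$ of density $p$ has $\Gamma(a)>\Gamma(r^p)$.*

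*Proof.* For $t\in(0,1)$, consider
$$LU+h-t\varphi(\Delta U)=g_t. \tag{6.1}$$
Lemma 2.1, with $t\delta$ in place of $\delta$ and the same $q$, provides a constant $g_t$ and a solution $U\in\mathcal B$. For large $i$, its increments $v=\Delta U$ satisfy $(\mu+t\delta)\Delta v_i-\lambda\Delta v_{i+1}=1$. So $\Delta v$ is eventually constant, and $\varphi(\Delta U)$ has bounded increments. For $t=p$ we take the explicit solution
$$\Delta U_i=q+(i-1)/\sigma\quad(i\ge1),\qquad g_p=\lambda q,$$
which is checked by substitution.

We first show that
$$\beta\gamma(t)=g-g_t+O(1/\beta),\qquad\beta\to\infty. \tag{6.2}$$
Put $S_k=\sum_{j=k}^n(r^t_j-t)$, so that $|S_k|\le1$, and define
$$W_k=U-\frac{S_k\varphi(\Delta U)+(n+1-k)(g-g_t)}\beta,\qquad 1\le k\le n+1 .$$
By (6.1),
$$\beta(W_k-W_{k+1})=LU+h-g-r^t_k\varphi(\Delta U).$$
Replacing $U$ by $W_k$ changes the right-hand side by $O(1/\beta)$, uniformly in the state. Thus $W_k$ solves (2.2) with continuation value $W_{k+1}+O(\beta^{-2})$. Consequently, $W_1$ is within $O(n\beta^{-2})$ of the optimal cost of $r^t_1\cdots r^t_n$ with terminal cost $U$. Replacing this terminal cost by $H$ changes the optimal cost from $\pi$ by $O(1)$, since the queue is stochastically at most $\pi$ under every policy. Dividing by $n$ and letting $n\to\infty$ proves (6.2).

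Next, for $k\in\{1,2\}$, consider the queue that permanently uses extra speed $t\delta$, at cost rate $t\delta q$, in the states $i\ge k$. Let $M_k(t)$ be its stationary mean of $(i-1)^+$. Integrating (6.1) against its stationary distribution shows that its average cost is at least $g_t$. Integrating the equation for $p$ instead shows that this cost equals
$$\lambda q-(t-p)\,\delta M_k(t)/\sigma .$$
The functions $M_k$ are continuous, and $M_2(p)>M_1(p)$. Use $k=2$ at $t=p+\epsilon$ and $k=1$ at $t=p-\epsilon$. For small $\epsilon>0$ we obtain $g_{p+\epsilon}+g_{p-\epsilon}<2g_p$. By (6.2), for large $\beta$,
$$\gamma(p+\epsilon)+\gamma(p-\epsilon)>2\gamma(p).$$

Cut $r^{p+\epsilon}$ and $r^{p-\epsilon}$ into blocks of length $n$ and interleave the blocks. The resulting schedule has density $p$. By Lemma 2.2, its saving is at least $\frac12(\gamma(p+\epsilon)+\gamma(p-\epsilon))-2C/n$, which exceeds $\gamma(p)$ for large $n$. ∎

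**Remark 6.1.** We give no numerical values for $\beta_0$ and $p_0$, and do not claim that the factor two in Corollary 3.4 is sharp. Whether part 2 of Theorem 5.3 also holds for $\mu=\mu_2$ is left open.

## Appendix A: Verification of the limits in Lemma 4.1

*Part 1.* Let $\beta\downarrow0$, with $z$ varying arbitrarily. By Lemma 2.1 and (2.2), every pointwise limit point $v$ of $v^{bz}$ lies between $v^\circ$ and $v^*$ and solves $Dv+\Delta h=b\Delta\varphi(v)$. It remains to show that there is only one such solution.

Let $f$ be the difference of two of them. Summing the equation over the states $1,\dots,i$ gives
$$\lambda f_{i+1}=\tilde m_if_i+\lambda f_1,$$
where $\tilde m_i\in[\mu_1,\mu_2]$ and $\tilde m_i\ge\mu$ for $i\ge\bar\theta$. If $f_1\ne0$, then $|f_i|$ grows at least as fast as a multiple of $\rho^{-i}$, contradicting $f\in\mathcal B$. So $f=0$.

For the distributions, a period with rule $m$ maps $\nu$ to the solution $\nu'$ of $\nu'(\beta-L_m)=\beta\nu$. By (2.4), every limit point of $\nu'$ is a probability distribution. It satisfies $\nu'L_m=0$, and is therefore the stationary distribution.

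*Part 2.* Let $K_0=\beta(\beta-D)^{-1}$ and $\chi_i=\kappa^i$, with $1<\kappa<\min(1/\rho,1+\beta/\lambda)$. Then $D\chi\le-(\kappa-1)(\mu/\kappa-\lambda)\chi$, so $K_0$ is a strict contraction in the norm $\sup_i|f_i|/\chi_i$. Hence
$$|v^{0^\ell z}-v^\circ|\le K_0^\ell|v^*-v^\circ|\to0$$
in this norm. By the contraction property of VI, the solution of (2.2) is Lipschitz in the continuation value, and it commutes with adding constants. This gives $v^{y0^\ell z}\to v^y$.

After $\ell$ uncontrolled periods, (2.4) gives $|G-G^\circ|\le(C_0+1)G^\circ K_0^\ell$. This tends to zero because $G^\circ K_0^\ell\chi\to0$. ∎

## Appendix B: Verification of tightness for $\mu=\mu_2$

Let $\beta\le1$, and put $\psi_i=(i-\theta)\rho^{-i/2}$ for $i\ge\theta$. We claim that $f=K_y\mathbf 1$ is such that $f/\psi$ is non-increasing on $\{i>\theta\}$. This is true for the empty word.

Suppose that it holds for $f$, and let $f'=K_bf$ and $t=f'/\psi$. For $i>\theta$, the rows of $D_0$ and $D_1$ agree, and $\lambda\psi_{i+1}+\mu\psi_{i-1}=2\sqrt{\lambda\mu}\,\psi_i$. Therefore
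$$\big(\beta+(\sqrt\mu-\sqrt\lambda)^2\big)t_i-\lambda\frac{\psi_{i+1}}{\psi_i}\Delta t_{i+1}+\mu\frac{\psi_{i-1}}{\psi_i}\Delta t_i=\frac{\beta f_i+\mu f'_\theta\mathbf 1_{\{i=\theta+1\}}}{\psi_i},$$
where the last term on the left is absent for $i=\theta+1$. The sequence $t$ is bounded and the right-hand side is non-increasing. So $t$ is the resolvent of a birth–death process with bounded rates, applied to a non-increasing function. It is thus non-increasing, which proves the claim.

Row $i$ of $(\beta-D_b)f'=\beta f$ also gives $\lambda f'_{i+1}\le(1+\lambda+\mu_2)f'_i$. Using this up to state $\theta+1$ and the claim beyond it, we find
$$(K_y\mathbf 1)_i\le C_1\,i\rho^{-i/2}(K_y\mathbf 1)_1,$$
with $C_1$ independent of $y$ and $\beta$. As $\mathbb P(I=i)$ is proportional to $\rho^i(K_y\mathbf 1)_i$, it is at most $C_1i\rho^{i/2-1}$.

Finally, $\mathbb P(J=j)$ is proportional to $\rho^jf_j$, where now $f_j=\rho^{-j}(G^\circ K_y)_j$. For the empty word, $f=\mathbf 1$. Appending a letter gives the same equations as above for $j>\theta$, and gives $\rho\mu_1f'_{j+1}\le(1+\lambda+\mu_2)f'_j$ for all $j$. The same argument yields $\mathbb P(J=j)\le C_2\,j\rho^{j/2}$. Both marginals are therefore uniformly tight. ∎
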